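\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remarks}{Remarks}
\date{}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jh}{\hat{\jmath}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\noindent THE MINIMAX RISK FOR ARBITRARY DESIGN CLASSES IN SIMPLE LINEAR EV
REGRESSION MODELS WITH NORMAL ERRORS OF UNKNOWN COVARIANCE

\vskip 5mm
\noindent Key Words: EV regression models; incidental parameters; minimax
risk; Fisher information; transport inequality.

\vskip 3mm
\noindent 2020 MR Subject Classification: Primary 62J05, Secondary 62C20, 62B10.

\vskip 3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
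\end{center}
\noindent ABSTRACT

We study the simple linear errors-in-variables (EV) model with an unknown fixed
design and normal errors of unknown covariance matrix, the slope and the error
variances being bounded. For every sample size and every Borel class of
centered designs, we bound the minimax risk of the slope from both sides by the
reciprocal of one Fisher information functional of the class. The two bounds
differ by constants and by an arbitrarily small change of the noise level. The
estimator that attains the upper bound comes with a confidence interval that is
valid for every design, in the class or not. The intercept is treated as well.
If only a lower bound on the dispersion $S_n$ is assumed, no estimator attains
the rate $\sqrt{S_n}$ uniformly unless that bound is at least of order $n^2$.
If the ordering of $\sqrt n$ design points is also known, order $n^{3/2}$ is
enough.

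\vskip 5mm
\noindent 1. INTRODUCTION

In ordinary simple regression, the accuracy with which the slope can be
estimated is read off from one number, the dispersion
$S_n=\sum_{i=1}^n(x_i-\bar x_n)^2$ of the design. This paper looks for the
corresponding number in the EV model
\begin{equation}\label{model}
\eta_i=\theta+\beta x_i+\varepsilon_i,\qquad \xi_i=x_i+\delta_i,\qquad 1\le i\le n.
\end{equation}
Only the pairs $(\xi_i,\eta_i)$ are seen. The $x_i$ are unknown constants, and
the pairs $(\delta_i,\varepsilon_i)$ are i.i.d. with mean zero and an unknown
covariance matrix.

Much is known about the least squares (LS) estimator. Liu and Chen (2005)
identified $S_n/n\to\infty$ as the condition for its consistency. Miao, Yang
and Shen (2007) proved that it is asymptotically normal at the rate
$\sqrt{S_n}$ if the errors have more than two moments, no design point
dominates, and
\begin{equation}\label{mys}
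n/\sqrt{S_n}\to0 .
\end{equation}
For an extension to dependent errors see Zhang et al. (2020). Miao, Yang and
Shen also raised the question whether the strong condition (\ref{mys}) is
necessary. Their answer concerns one remainder term of the LS estimator. Behind
it lies a larger question: {\it which conditions on the design allow the slope
to be estimated by some method, and how accurately?}

Earlier answers need side information or a special kind of design. When the
error covariance is known in part, there are the limit theorems of Gleser
(1981) and Martsynyuk (2007) and the asymptotic minimax bound of Nussbaum
(1984). When the $x_i$ are i.i.d. and the errors are normal, Reiers\o l (1950)
showed that the slope is identified exactly when $x_1$ is not normal, and
Bickel and Ritov (1987) constructed efficient estimators. For fixed designs and
unknown covariance there are sufficient conditions, each with its own
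estimator: see Wald (1940) for groups, Durbin (1954) for ranks, and Kukush and
Polekha (2007). We know of no earlier criterion that applies to a general
condition on the design.

We give such a criterion for normal errors, with bounded slope and error
variances. A condition on the design is a set $K$ of centered designs, and any
nonempty Borel set is allowed. Let $p$ run over all mixtures of the laws that
the centered vector $(\xi_i-\bar\xi_n)$ can have when the design is in $K$ and
$Var(\delta_1)\le v$. Let $I(p)$ be the Fisher information of $p$. We call
\begin{equation}\label{J}
J_v(K)=1+\inf_p\left\{\int|y|^2p(y)\,dy-\frac{(n-1)^2}{1+I(p)}\right\}
\end{equation}
the {\it effective dispersion} of $K$. Theorem \ref{main} states that, for any
$0<\alpha<v$, the minimax mean squared error of the slope lies between
$c/J_{v-\alpha}(K)$ and $C/J_{v+\alpha}(K)$. The constants depend on neither
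$n$ nor $K$. Theorem \ref{adapt} adds a confidence interval whose validity does
not depend on the design condition being true. Section 3 treats $\theta$.
Section 4 evaluates (\ref{J}), and in particular returns to the necessity of
(\ref{mys}).

Several ideas are borrowed. In one dimension, the gap between a variance and a
reciprocal Fisher information is the quantity behind the information bound of
Bickel and Ritov (1987). Our estimating equations rest on the identity of Stein
(1981). The use of convex duality to turn a lower bound into an estimator
follows Huber (1964) and Donoho and Liu (1991). The main new step is Lemma
\ref{key}, which compares an $L^1$ and an $L^2$ version of (\ref{J}) with
constants free of the dimension. It is in the spirit of the reverse Cheeger
inequality of Buser (1982), but is proved by transport.

\vskip 3mm
\noindent 2. THE MINIMAX RISK FOR THE PARAMETER $\beta$

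Fix $v,B>0$ and $n\ge2$. Our assumptions are
\begin{equation}\label{G}
{\bf (G):}
\begin{cases}
\eta_i=\theta+\beta x_i+\varepsilon_i,\quad \xi_i=x_i+\delta_i,\quad 1\le i\le n;\\
(\delta_i,\varepsilon_i)\ \mbox{i.i.d. centered normal, with covariance matrix }\Sigma>0;\\
\sigma_1^2=\ee\delta_1^2\le v,\quad \sigma_2^2=\ee\varepsilon_1^2\le B,\quad |\beta|\le B.
\end{cases}
\end{equation}
The parameters $\theta,\beta,\Sigma,x_1,\dots,x_n$ are all unknown. As in Miao,
Yang and Shen (2007), $\delta_i$ and $\varepsilon_i$ may be correlated. Put
$\nu_i=\varepsilon_i-\beta\delta_i$.

Let $H=\{y\in\rr^n:\sum y_i=0\}$, a Euclidean space of dimension $N=n-1$.
Without an index, the letters $x,\xi,\eta,\delta,\varepsilon,\nu$ denote the
{\it centered} vectors, which lie in $H$. Thus
$$
S_n=|x|^2,\qquad \xi=x+\delta,\qquad \eta=\beta\xi+\nu .
$$
In an orthonormal basis of $H$, the coordinates of $(\delta,\varepsilon)$ are
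$N$ independent normal pairs with covariance $\Sigma$. They are independent of
$(\bar\delta_n,\bar\varepsilon_n)$. For a nonempty Borel set $K\subset H$, put
$$
R_v(K)=\inf_{\tilde\beta}\ \sup\ \ee(\tilde\beta-\beta)^2 .
$$
The infimum is over all estimators, and the supremum is over all parameters
that satisfy (G) and $x\in K$.

We write $\gamma_\lambda$ for the centered normal law with covariance
$\lambda\,\mathrm{Id}$. The letters $V,W,W_1,W_2$ denote standard normal
vectors in $H$, independent of each other and of the variables with which they
are combined. Let $\MM_v(K)$ be the convex set of densities of the vectors
$$
T=X+sW,
$$
where $(X,s)$ is a random element of $K\times(0,\sqrt v\,]$ such that
$\ee|X|^2<\infty$ and $s$ is bounded away from zero. This is the range of $p$
in (\ref{J}), and $I(p)=\int|\nabla p|^2/p$ is finite on it. Integration by
parts gives
$$
Q_\lambda(p):=\ee|T+\lambda\nabla\log p(T)|^2=\ee|T|^2-2\lambda N+\lambda^2I(p).
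$$
Minimizing a quadratic in $\lambda$, we find
\begin{equation}\label{J2}
J_v(K)=1+\inf\{Q_\lambda(p)+\lambda^2:\ p\in\MM_v(K),\ \lambda>0\}.
\end{equation}
Taking $X=x$ and $\lambda=s^2\to0$ shows that
\begin{equation}\label{triv}
1\le J_v(K)\le1+|x|^2\qquad\mbox{for every }x\in K.
\end{equation}

We first collect the known results that will be used. Here $\KL$ is relative
entropy and $\WW_1,\WW_2$ are the Wasserstein distances. For the duality
between $\WW_1$ and Lipschitz functions, and the joint convexity of $\WW_2^2$,
see Villani (2009).

\begin{lem}\label{known}
(a) (Talagrand (1996)) If $P$ is a normal law with covariance at most
$\Lambda\,\mathrm{Id}$, then $\WW_2(P',P)^2\le2\Lambda\,\KL(P'|P)$ for every law $P'$.

(b) $\KL(P'*\gamma_\kappa|P*\gamma_\kappa)\le\WW_2(P',P)^2/(2\kappa)$ for all laws $P,P'$.

(c) If $Y=T+\sqrt\kappa\,W$ has density $q$, then
$\ee(W|Y)=-\sqrt\kappa\,\nabla\log q(Y)$.

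(d) (Fan (1953)) Let $\mathcal G$ be a compact convex subset of a Hausdorff
topological vector space, and let $\mathcal P$ be a convex set. If a real
function $\Phi(g,P)$ is affine in each variable and continuous in $g$, then
$\max_{\mathcal G}\inf_{\mathcal P}\Phi=\inf_{\mathcal P}\max_{\mathcal G}\Phi$.
\end{lem}

Part (b) is the joint convexity of $\KL$ applied to an optimal coupling. Part
(c) follows by differentiating the convolution.

In Sections 2 and 3 we fix $\alpha\in(0,v)$. The letters $c,C$ denote positive
constants that depend only on $v,B,\alpha$.

\begin{thm}\label{main}
Under model (G), for every $n\ge2$ and every nonempty Borel set $K\subset H$,
$$
\frac{c}{J_{v-\alpha}(K)}\le R_v(K)\le\frac{C}{J_{v+\alpha}(K)} .
$$
\end{thm}

The upper bound holds in a stronger form.

\begin{thm}\label{adapt}
Let $K_1,K_2,\dots$ be nonempty Borel subsets of $H$. There are statistics
$\tilde\beta$ and $\hat s>0$, functions of the centered data, with the
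following properties under model (G).

(i) For every design $x\in H$,
$\ \ee\big((\tilde\beta-\beta)/\hat s\big)^4\le C$.

(ii) For every $k$ and every $x\in K_k$,
$$
\ee(\tilde\beta-\beta)^2+(\ee\hat s^4)^{1/2}\le\frac{C\log(k+2)}{J_{v+\alpha}(K_k)} .
$$
\end{thm}

\begin{remarks}{\rm
(1) Let a class $K^{(n)}$ be given for each $n$, and let $0<v_0\le\infty$. By
Theorem \ref{main}, $R_v(K^{(n)})\to0$ for all $v<v_0$ if and only if
$J_v(K^{(n)})\to\infty$ for all $v<v_0$. Likewise, $R_v(K^{(n)})=O(1/a_n)$ for
all $v<v_0$ if and only if $\liminf J_v(K^{(n)})/a_n>0$ for all $v<v_0$. The
proof shows that the lower bound also holds in probability.

(2) By (i), the interval $\tilde\beta\pm t\hat s$ covers $\beta$ with
probability at least $1-Ct^{-4}$, whatever the design. Membership in a class
is needed only to bound its length.

(3) The lower bound passes to every larger family of error laws. The upper
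bound uses normality. We do not claim sharp constants, a limit law for
$\tilde\beta$, or an efficient way to compute it for a general class.}
\end{remarks}

The proofs need four lemmas. Given $\lambda>0$, define a one-parameter group of
linear maps of $H\times H$ by
$$
O_t(y,z)=\big(y\cos t-\lambda^{1/2}z\sin t,\ \ \lambda^{-1/2}y\sin t+z\cos t\big).
$$
If $|t|<\pi/2$ and $\tan t=b\sqrt\lambda$, then
\begin{equation}\label{shear}
\frac{O_t(y,z)}{\cos t}=(y-\lambda bz,\ by+z),\qquad \frac{|t|}{\sqrt\lambda}\le|b| .
\end{equation}

\begin{lem}\label{rot}
Let $Y$ have a positive $C^1$ density $q$ on $H$, with finite second moment and
finite Fisher information. Put $u(y)=y+\lambda\nabla\log q(y)$. Let $F$ be a
smooth function on $H\times H$ with bounded first and second derivatives, and
let $F_t=F\circ O_t$. Then
$$
\sqrt\lambda\,\frac{d}{dt}\ee F_t(Y,V)=\ee\<u(Y),\nabla_zF_t(Y,V)\>
=\ee\big[\<u(Y),V\>F_t(Y,V)\big].
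$$
\end{lem}

\begin{proof}
The group property gives
$\sqrt\lambda\,\partial_tF_t=\<y,\nabla_zF_t\>-\lambda\<z,\nabla_yF_t\>$.
Integrating by parts, first in $z$ and then in $y$, we get
$$
\ee\<V,\nabla_yF_t\>=\ee\sum_{i=1}^N\partial_{y_i}\partial_{z_i}F_t
=-\ee\<\nabla\log q(Y),\nabla_zF_t\> .
$$
This proves the first equality. The second is another integration by parts in $z$.
\end{proof}

The next lemma says that conditioning a normal mixture does little more than
change its mixing law.

\begin{lem}\label{rew}
Let $P=\int P_\omega\,\pi(d\omega)$ be a mixture of normal laws with
covariances at most $\Lambda\,\mathrm{Id}$. If a probability law $P'$ satisfies
$P'\le e^kP$, then there is a probability law $\pi'\le e^k\pi$ such that
$$
\WW_2\Big(P',\int P_\omega\,\pi'(d\omega)\Big)^2\le2\Lambda k .
$$
\end{lem}

\begin{proof}
Write $P'=fP$ with $0\le f\le e^k$. Put $w(\omega)=\int f\,dP_\omega$,
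$\pi'=w\pi$, and $P'_\omega=fP_\omega/w(\omega)$ where $w>0$. Then
$P'=\int P'_\omega\,\pi'(d\omega)$ and
$$
\int\KL(P'_\omega|P_\omega)\,\pi'(d\omega)=\int f\log f\,dP-\int w\log w\,d\pi\le k,
$$
since the last integral is nonnegative by Jensen's inequality. Now apply Lemma
\ref{known}(a) for each $\omega$ and use the convexity of $\WW_2^2$.
\end{proof}

For the rest of this section, let $\kappa=\alpha/3$.

\begin{lem}\label{key}
There is $C_1=C_1(v,\alpha)$ with the following property. Let
$\lambda\ge\kappa$, $a\ge1$ and $p\in\MM_v(K)$. Let $T$ be a random vector
whose law is at most $e^{a^2}p$, and let $q$ be the density of
$Y=T+\sqrt\kappa\,W$. Then
$$
\sqrt{J_{v+\alpha}(K)}\le C_1\big(\ee|Y+\lambda\nabla\log q(Y)|+\lambda a\big).
$$
\end{lem}

\begin{proof}
Let $u$ be as in Lemma \ref{rot}. Put $b=\sqrt\kappa/\lambda$, and define
$t\in(0,\pi/4]$ by $\tan t=b\sqrt\lambda=\sqrt{\kappa/\lambda}$. For
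$0\le r\le t$ we have $\lambda^{1/2}\sin r\le\kappa^{1/2}$ and
$\lambda^{-1/2}\sin r\le\kappa^{-1/2}$. Hence $O_r$ has operator norm at most
$C$. Let $d$ be the $\WW_1$ distance between the laws of $(Y,V)$ and
$O_t(Y,V)$. Apply the first equality of Lemma \ref{rot} to mollified
$1$-Lipschitz functions and integrate over $[0,t]$. This gives
\begin{equation}\label{w1}
d\le\frac{Ct}{\sqrt\lambda}\,\ee|u(Y)|\le\frac C\lambda\,\ee|u(Y)| .
\end{equation}

Next we pass from $\WW_1$ to $\WW_2$. Choose $Z_0,Z_1$, both with law
$q\otimes\gamma_1$, such that $\ee|Z_0-O_tZ_1|=d$. The event
$\{|Z_0-O_tZ_1|\le2d\}$ has probability at least $1/2$. Given this event, the
law of each $Z_i$ is at most $2e^{a^2}(p*\gamma_\kappa)\otimes\gamma_1$. Now
$(p*\gamma_\kappa)\otimes\gamma_1$ is a mixture, over $(X,s)$, of normal laws
with covariance at most $\max(v+\kappa,1)\,\mathrm{Id}$. By Lemma \ref{rew},
the conditional law of $Z_i$ is within $\WW_2$ distance $Ca$ of
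$p_i\otimes\gamma_1$, for some $p_i\in\MM_{v+\kappa}(K)$. The triangle
inequality yields
\begin{equation}\label{w2}
\WW_2\big(p_0\otimes\gamma_1,\ O_t(p_1\otimes\gamma_1)\big)\le2d+Ca .
\end{equation}

Finally we pass from $\WW_2$ to Fisher information. Dilate both laws in
(\ref{w2}) by $1/\cos t\le\sqrt2$, and convolve them with $\gamma_\kappa$ on
$H\times H$. Call the results $P_0$ and $P_1$. By Lemma \ref{known}(b),
\begin{equation}\label{kl}
\KL(P_1|P_0)\le C(d+a)^2 .
\end{equation}
The law $P_0$ is a product, and its second factor is $\gamma_w$ with
$w\le2+\kappa$. By (\ref{shear}), $P_1$ is the law of
$$
\xi'=T_1-\sqrt\kappa\,V+\sqrt\kappa\,W_1,\qquad \eta'=bT_1+V+\sqrt\kappa\,W_2,
$$
where $T_1$ has density $p_1$. The density $p'$ of $\xi'$ belongs to
$\MM_{v+\alpha}(K)$. Lemma \ref{known}(c) gives
$\ee(V|\xi')=-\ee(W_1|\xi')=\sqrt\kappa\,\nabla\log p'(\xi')$. Since
$\sqrt\kappa=b\lambda$, it follows that
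$$
\ee(\eta'|\xi')=b\big(\xi'+(\lambda+2\kappa)\nabla\log p'(\xi')\big).
$$
A law with mean $\mu$ has entropy at least $|\mu|^2/(2w)$ relative to
$\gamma_w$, for instance by Lemma \ref{known}(a). So the chain rule gives
$$
\KL(P_1|P_0)\ge\frac{\ee|\ee(\eta'|\xi')|^2}{2w}
=\frac{\kappa}{2w\lambda^2}\,Q_{\lambda+2\kappa}(p').
$$
Combining this with (\ref{J2}) and (\ref{kl}), we obtain
$$
J_{v+\alpha}(K)\le1+(\lambda+2\kappa)^2+C\lambda^2(d+a)^2\le C\lambda^2(d+a)^2 .
$$
The lemma now follows from (\ref{w1}).
\end{proof}

For a Borel map $g:H\to H$ with $|g|\le1$, define
$$
h_g(y)=\ee g(y+\sqrt\kappa\,W),\qquad
D_{g,\lambda}(y)=\<y,h_g(y)\>-(\lambda-\kappa)\dv h_g(y).
$$
The map $h_g$ is smooth. With $Y=y+\sqrt\kappa\,W$, we have
\begin{equation}\label{div}
\dv h_g(y)=\kappa^{-1/2}\ee\<g(Y),W\>,\qquad
D_{g,\lambda}(y)=\ee\<g(Y),Y\>-\lambda\dv h_g(y).
\end{equation}
The function $D_{g,\lambda}$ will be the denominator of our estimator. We now
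show that one choice of $g$ makes it large on the whole class.

\begin{lem}\label{dual}
Let $A=\sqrt{J_{v+\alpha}(K)}/(2C_1)$ and $\lambda\ge\kappa$. There is a Borel
map $g$, with $|g|\le1$, such that
$$
\pp\big(D_{g,\lambda}(\xi)<A\big)\le\exp(1-A^2/\lambda^2)
$$
whenever $x\in K$ and $0<\sigma_1^2\le v$.
\end{lem}

\begin{proof}
Put $a=A/\lambda$. If $a<1$, any $g$ will do, so assume $a\ge1$. Let
$\mathcal P$ be the convex set of probability laws that are at most $e^{a^2}p$
for some $p\in\MM_v(K)$. Let $\mathcal G$ be the unit ball of $L^\infty(H;H)$,
which is compact in the weak-$*$ topology. Let $T$ have law $P\in\mathcal P$,
and let $q$ be the density of $T+\sqrt\kappa\,W$. By (\ref{div}) and Lemma
\ref{known}(c),
$$
\Phi(g,P):=\ee D_{g,\lambda}(T)=\int\<g(y),\,yq(y)+\lambda\nabla q(y)\>\,dy .
$$
The function $yq+\lambda\nabla q$ is integrable, so $\Phi$ is continuous in
$g$. It is affine in each variable. By Lemma \ref{key},
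$$
\max_{g\in\mathcal G}\Phi(g,P)=\int|yq+\lambda\nabla q|\,dy\ge2A-\lambda a=A .
$$
Hence Lemma \ref{known}(d) gives one $g$ with $\Phi(g,P)\ge A$ for all
$P\in\mathcal P$.

The law of $\xi$ belongs to $\MM_v(K)$. Suppose that
$\{D_{g,\lambda}(\xi)<A\}$ had probability at least $e^{-a^2}$. Then the
conditional law $P$ of $\xi$ given this event would belong to $\mathcal P$,
although $\Phi(g,P)<A$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
{\it The statistics.} Put $\ell_k=\sqrt{\log(k+2)}\ge1$. For each integer
$j\ge\sqrt{\kappa N}$, put $\lambda_j=j^2/N$. Let $g_{kj}$ be the map of Lemma
\ref{dual} for $K_k$ and $\lambda_j$, and let $h_{kj},D_{kj}$ be the associated
functions. From the data compute
$$
L=\sqrt{|\xi|^2+\kappa N},\qquad \jh=\lceil L\rceil,\qquad
\hat\lambda=\jh^2/N,\qquad \check\beta=\<\xi,\eta\>/\jh^2,
$$
$$
\hat A=\max\Big\{\hat\lambda,\ \sup_k\frac{D_{k\jh}(\xi)}{\ell_k}\Big\},\qquad
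\hat s=\frac1{\jh}+\frac1{\hat A}.
$$
Here $\check\beta$ is a regularized LS estimator. If $\hat A=\hat\lambda$, set
$\tilde\beta=\check\beta$. Otherwise the supremum is positive. It is attained,
because $\ell_k\to\infty$ and (\ref{div}) bounds $|D_{k\jh}(\xi)|$ uniformly in
$k$. Let $\hat k$ be the first index attaining it, write
$h=h_{\hat k\jh}$ and $D=D_{\hat k\jh}(\xi)=\ell_{\hat k}\hat A$, and set
\begin{equation}\label{est}
\tilde\beta=\frac1D\Big\<\eta,\ h(\xi)-\frac{\dv h(\xi)}{N}\,\xi\Big\> .
\end{equation}

{\it The error.} Let $\rho=Cov(\nu_1,\delta_1)$, and put
$$
\zeta=\check\beta-\beta-\frac{\rho-\beta\kappa}{\hat\lambda},\qquad
Z_{kj}=\<\nu,h_{kj}(\xi)\>-\rho\dv h_{kj}(\xi),\qquad
Z_j^*=\sup_k\frac{|Z_{kj}|}{\ell_k}.
$$
In case (\ref{est}), the relations $\eta=\beta\xi+\nu$ and
$\<\xi,\eta\>/N=\hat\lambda\check\beta$ give
$$
D\tilde\beta=\beta\<\xi,h(\xi)\>+(\rho-\hat\lambda\check\beta)\dv h(\xi)+Z_{\hat k\jh}
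=\beta D+Z_{\hat k\jh}-\zeta\hat\lambda\dv h(\xi).
$$
By (\ref{div}), $|\hat\lambda\dv h(\xi)|\le L+D\le\jh+D$. In the other case,
$\tilde\beta-\beta=\zeta+(\rho-\beta\kappa)/\hat A$. So in both cases
\begin{equation}\label{U}
|\tilde\beta-\beta|\le\big(\jh|\zeta|+Z^*_{\jh}+|\rho-\beta\kappa|\big)\,\hat s .
\end{equation}

{\it Proof of (i).} Clearly $|\rho-\beta\kappa|\le C$. Let
$r^2=\ee L^2=|x|^2+N(\sigma_1^2+\kappa)$. Since $L$ is a $1$-Lipschitz function
of $\xi$, Gaussian concentration gives $\pp(|\jh-r|\ge t)\le Ce^{-ct^2}$. Also
$r/\jh\le1+|\jh-r|$, because $\jh\ge1$. Hence
\begin{equation}\label{conc}
\sum_j\pp(\jh=j)^{1/2}\le C,\qquad \ee(r/\jh)^8\le C .
\end{equation}
We have
$$
\jh^2\zeta=\beta(L^2-\jh^2)+\<x,\nu\>+\big(\<\delta,\nu\>-N\rho\big).
$$
The first term is at most $2B\jh$ in absolute value. The second is normal, and
the third is a sum of $N$ i.i.d. centered variables. Their $L^8$ norms are at
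most $C|x|$ and $C\sqrt N$, hence at most $Cr$. By (\ref{conc}) and the
Cauchy--Schwarz inequality, $\ee(\jh\zeta)^4\le C$.

For fixed $k,j$, put $Y=\xi+\sqrt\kappa\,W$ and
$\nu'=\nu-\rho W/\sqrt\kappa$. By (\ref{div}),
$$
Z_{kj}=\ee\big[\<g_{kj}(Y),\nu'\>\,\big|\,\xi,\nu\big].
$$
The vectors $Y$ and $\nu'$ are jointly normal and uncorrelated, hence
independent, and $\nu'$ has law $\gamma_w$ with $w\le C$. As $|g_{kj}|\le1$,
Jensen's inequality gives $\ee e^{tZ_{kj}}\le e^{Ct^2}$ for all real $t$.
Therefore $\pp(Z_j^*>t)\le2\sum_k(k+2)^{-ct^2}$, and so $\ee(Z_j^*)^8\le C$.
By (\ref{conc}),
$$
\ee(Z^*_{\jh})^4\le\sum_j\big(\ee(Z_j^*)^8\big)^{1/2}\pp(\jh=j)^{1/2}\le C .
$$
Now (i) follows from (\ref{U}). No property of the design has been used.

{\it Proof of (ii).} Let $x\in K_k$, $J=J_{v+\alpha}(K_k)$ and
$A=\sqrt J/(2C_1)$. By (\ref{triv}), $r^2\ge cJ$. So (\ref{conc}) gives
$\ee\,\jh^{-4}\le C/J^2$. Moreover,
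$$
1/\hat A\le\ell_k/A+\hat\lambda^{-1}{\bf 1}\{D_{k\jh}(\xi)<A\}.
$$
By Lemma \ref{dual} and the Cauchy--Schwarz inequality, the last term has fourth
moment at most
$$
\sum_j\lambda_j^{-4}\exp\Big(\frac12-\frac{A^2}{2\lambda_j^2}\Big)\pp(\jh=j)^{1/2}\le\frac C{A^4},
$$
where we used (\ref{conc}) and the boundedness of $t^4e^{-t^2/2}$. Thus
$\ee\hat s^4\le C\ell_k^4/J^2$. By (i),
$\ee(\tilde\beta-\beta)^2\le C(\ee\hat s^4)^{1/2}$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound is Theorem \ref{adapt} with all $K_k=K$ and $k=1$.

For the lower bound, let $J=J_{v-\alpha}(K)$. By (\ref{J2}), there are
$\lambda>0$ and $T=X+sW$, with density $p\in\MM_{v-\alpha}(K)$, such that
$Q_\lambda(p)+\lambda^2\le J$. Put
$$
\sigma^2=B/2,\qquad c_0^2=\min(1/4,\ \alpha,\ 1/v,\ 2B),\qquad
\beta_0=\sigma c_0/\sqrt J .
$$
For $b=\pm c_0/\sqrt J$, consider the centered data
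\begin{equation}\label{alt}
\xi=T-\lambda bV,\qquad \eta=\sigma(bT+V).
\end{equation}
Given $(X,s)$, they follow model (G) with design $X\in K$ and slope
$\pm\beta_0$. Indeed $\beta_0\le B$, the error covariance is nonsingular, and
$$
\sigma_1^2=s^2+\lambda^2b^2\le v,\qquad \sigma_2^2=\sigma^2(1+b^2s^2)\le B .
$$
Given $(X,s)$ and the sign, draw $(\bar x_n,\theta+\beta\bar x_n)$ from the
centered normal law with covariance $((v+B)\mathrm{Id}-\Sigma)/n$. Then
$(\bar\xi_n,\bar\eta_n)$ is independent of $(\xi,\eta)$, and its law does not
depend on the sign. We have defined two priors. Let $P_+$ and $P_-$ be the
resulting laws of the data.

Let $t\in(0,\pi/2)$ satisfy $\tan t=|b|\sqrt\lambda$. By (\ref{shear}), the two
versions of (\ref{alt}) are the images of $O_t(T,V)$ and $O_{-t}(T,V)$ under
the same linear map. Apply the second equality of Lemma \ref{rot} to $F-1/2$,
where $F$ is smooth, compactly supported and $0\le F\le1$. Since
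$\ee\<u(T),V\>^2=Q_\lambda(p)$, we get
\begin{equation}\label{tv}
\sup_E|P_+(E)-P_-(E)|\le\frac{t}{\sqrt\lambda}\sqrt{Q_\lambda(p)}\le|b|\sqrt J\le\frac12 .
\end{equation}
So any estimator satisfies $P_+(\tilde\beta\le0)+P_-(\tilde\beta>0)\ge1/2$.
Under one of the priors, its error is at least $\beta_0$ with probability at
least $1/4$. Hence $R_v(K)\ge\beta_0^2/4=c/J$.
\end{proof}

\vskip 3mm
\noindent 3. THE MINIMAX RISK FOR THE PARAMETER $\theta$

The accuracy for the intercept also depends on the location of the design. For
$M\ge0$, let $R^\theta_v(K,M)$ be the minimax mean squared error for $\theta$
under (G), subject to $x\in K$ and $|\bar x_n|\le M$.

\begin{thm}\label{int}
Under model (G), for every $n\ge2$, every nonempty Borel set $K\subset H$ and
every $M\ge0$,
$$
c\Big(\frac1n+\frac{M^2}{J_{v-\alpha}(K)}\Big)\le R_v^\theta(K,M)\le
C\Big(\frac1n+\frac{M^2}{J_{v+\alpha}(K)}\Big).
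$$
\end{thm}

\begin{remarks}{\rm
To obtain the rate $\sqrt n$ for the LS intercept, Miao, Yang and Shen (2007)
added the assumption $S_n/(n\bar x_n^2)\to\infty$ to their conditions for the
slope. By Theorem \ref{int}, the ratio that matters for general estimators has
the effective dispersion in place of $S_n$.}
\end{remarks}

\begin{proof}
Take $\tilde\beta$ from Theorem \ref{adapt} with all $K_k=K$, and put
$\tilde\theta=\bar\eta_n-\tilde\beta\bar\xi_n$. Then
$\tilde\theta-\theta=\bar\nu_n-(\tilde\beta-\beta)\bar\xi_n$. The estimator
$\tilde\beta$ is independent of $\bar\xi_n$, and $\ee\bar\xi_n^2\le M^2+v/n$.
Since $J_{v+\alpha}(K)\ge1$, the upper bound follows.

The lower bound $c/n$ holds even when all other parameters are known. With
$\beta_0$ as in the preceding proof, we may therefore assume
$M\beta_0\ge C_2/\sqrt n$ for a large constant $C_2$. Use the same two priors,
but move the mean of $(\bar x_n,\theta+\beta\bar x_n)$ to $(M/2,0)$. Then
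(\ref{tv}) still holds. Since $\beta_0\le B$, Chebyshev's inequality shows that
the event
$$
|\bar x_n-M/2|\le M/8,\qquad |\theta+\beta\bar x_n|\le M\beta_0/8
$$
has probability at least $9/10$ under each prior, if $C_2$ is large enough. On
this event $|\bar x_n|\le M$, $|\theta|\ge M\beta_0/4$, and $\theta$ and
$\beta$ have opposite signs. By (\ref{tv}), under one of the priors the sign of
a given estimator fails to be opposite to that of $\beta$ with probability at
least $1/4$. Hence
$$
R_v^\theta(K,M)\ge\Big(\frac14-\frac1{10}\Big)\Big(\frac{M\beta_0}4\Big)^2
=\frac{cM^2}{J_{v-\alpha}(K)} .\qedhere
$$
\end{proof}

\vskip 3mm
\noindent 4. FURTHER DISCUSSIONS

We now return to condition (\ref{mys}), and ask at the same time how much is
gained by knowing the ordering of some design points. For $1\le m\le n$, let
$$
K(m,S)=\{x\in H:\ |x|^2\ge S,\ \ x_1\le x_2\le\dots\le x_m\}.
$$
For $m=1$ only the dispersion is restricted. For $m=n$ all ranks are known, so
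that the estimators of Wald (1940) and Durbin (1954) are available.

We shall use one monotonicity property. Let $T$ have a weakly differentiable
density $p$, with finite second moment and finite Fisher information, and let
$q$ be the density of $Y=T+\sqrt t\,W$. Then
$\nabla\log q(Y)=\ee(\nabla\log p(T)|Y)$. By Lemma \ref{known}(c),
$Y+t\nabla\log q(Y)=\ee(T|Y)$. So Jensen's inequality gives
\begin{equation}\label{mono}
Q_{\lambda+t}(p*\gamma_t)\le Q_\lambda(p).
\end{equation}

\begin{thm}\label{order}
There is $C_0=C_0(v)\ge1$ such that, under model (G), for all $n\ge2$,
$1\le m\le n$ and $S\ge C_0n$,
$$
R_v(K(m,S))\asymp\frac1S+\frac{n^2}{mS^2}+\frac{n^2}{S^2+m^2nS}.
$$
Here $\asymp$ means that the ratio of the two sides lies between positive
constants depending only on $v$ and $B$.
\end{thm}

\begin{remarks}{\rm
(1) For $m=1$ the risk is of order $1/S+n^2/S^2$. For $S\le C_0n$ it is of
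order one, by monotonicity in $S$. So if only $S_n\ge S$ is assumed, uniform
consistency needs $S/n\to\infty$, and the rate $\sqrt S$ needs $n/\sqrt S$ to
be bounded. In this sense the thresholds of Liu and Chen (2005) and of Miao,
Yang and Shen (2007) apply to all estimators.

(2) In the range $S\ge C_0n$, the risk is $O(1/S)$ if and only if both $mS/n^2$
and $S/n^2+m^2/n$ stay away from zero. Thus knowing the ordering of
$o(\sqrt n)$ points leaves the threshold at $n^2$. Knowing it for
$m\ge\sqrt n$ points lowers the threshold to $n^2/m$, although nothing is
assumed about the spread of those points.}
\end{remarks}

\begin{proof}
Put $\tau=S/n$ and $K=K(m,S)$. We show that, for each $v>0$ and all $\tau$ above
a constant depending on $v$,
\begin{equation}\label{goal}
J_v(K)\asymp\min\{S,\ m\tau^2,\ \tau^2+m^2\tau\}.
\end{equation}
Theorem \ref{main} with $\alpha=v/2$ then gives the result. In this proof,
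constants depend only on $v$, and $\tau\ge1$.

{\it Upper bounds.} By (\ref{triv}), $J_v(K)\le1+S$. Next put
$$
\lambda=\frac{4S}N\le8\tau,\qquad \Delta(x)=\prod_{i<j\le m}(x_j-x_i),\qquad
w(x)=(|x|-\sqrt S)_+ .
$$
The Vandermonde polynomial $\Delta$ is harmonic on $H$ and homogeneous of
degree $k=m(m-1)/2$. Gaussian integration by parts therefore gives
$$
\int|\nabla(\Delta w)|^2d\gamma_\lambda
=\frac k\lambda\int\Delta^2w^2d\gamma_\lambda+\int\Delta^2|\nabla w|^2d\gamma_\lambda .
$$
Under the probability law proportional to $\Delta^2\gamma_\lambda$, the mean of
$|x|^2$ is $\lambda(N+2k)\ge4S$. Since $|x|\le w+\sqrt S$, the mean of $w^2$ is
at least $S$. Also $|\nabla w|\le1$.

Let $\pi$ be the probability density proportional to
$\Delta^2w^2\gamma_\lambda$ on $\{x_1\le\dots\le x_m\}$ and zero elsewhere.
(The weight $\Delta^2$ is that of the Gaussian unitary ensemble.) It is
supported by $K$, and $\sqrt\pi$ is locally Lipschitz. By symmetry in
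$x_1,\dots,x_m$,
\begin{equation}\label{gue}
Q_\lambda(\pi)=4\lambda^2\,
\frac{\int|\nabla(\Delta w)|^2d\gamma_\lambda}{\int\Delta^2w^2d\gamma_\lambda}
\le4\lambda k+\frac{4\lambda^2}S .
\end{equation}
Use $\pi*\gamma_t$ in (\ref{J2}), apply (\ref{mono}), and let $t\to0$. This
gives $J_v(K)\le C(\tau^2+m^2\tau)$.

It remains to show $J_v(K)\le Cm\tau^2$. For $m>n/2$ this follows from
$J_v(K)\le1+S$. For $m\le n/2$, write $H=H_0\oplus H_1$, where
$H_1=\{x\in H:x_1=\dots=x_m\}$ has dimension $n-m$. Its orthogonal complement
$H_0$ consists of the contrasts of the first $m$ coordinates and has dimension
$m-1$. Repeat the construction inside $H_1$, with $\Delta=1$ and
$\lambda=4S/(n-m)\le8\tau$. Let $X$ have the resulting law, and let $p$ be the
density of $X+\sqrt v\,W$. The $H_0$ component of this vector has law
$\gamma_v$ and is independent of the $H_1$ component. Hence (\ref{mono}) and
(\ref{gue}) give
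$$
Q_{\lambda+v}(p)\le4\lambda^2/S+(m-1)\lambda^2/v ,
$$
and the bound follows from (\ref{J2}).

{\it Lower bound.} Let $T=X+sW$ have density $p\in\MM_v(K)$, and let
$\lambda>0$. Put $\mu=\ee|T|^2\ge S$. The Cauchy--Schwarz inequality gives
$I(p)\ge N^2/\mu$, so $Q_\lambda(p)\ge(\mu-\lambda N)^2/\mu$. If
$\lambda\le\tau/2$, this is at least $S/4$. Assume then that $\lambda>\tau/2$.
If $m$ is at most an absolute constant $m_0$, the term $\lambda^2$ in
(\ref{J2}) is already at least $m\tau^2/(4m_0)$. So assume also that
$m>m_0\ge4$.

Let $\Pi$ be the orthogonal projection on $H_0$. Put $\mu_0=\ee|\Pi T|^2$ and
$I_0=\ee|\Pi\nabla\log p(T)|^2$. Then
\begin{equation}\label{proj}
Q_\lambda(p)\ge\ee|\Pi(T+\lambda\nabla\log p(T))|^2\ge\mu_0+\lambda^2I_0-2\lambda m .
\end{equation}
Let $l=\lfloor m/4\rfloor$. Define orthonormal vectors $e_1,\dots,e_l$ in $H_0$
by $\<y,e_i\>=(y_{l+2i}-y_{l+2i-1})/\sqrt2$. Since $X_1\le\dots\le X_m$,
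$$
\sum_{i=1}^l|\<X,e_i\>|\le\frac{X_{3l}-X_{l+1}}{\sqrt2}
\le\Big(\frac1l\sum_{i=1}^l\frac{(X_{3l+i}-X_i)^2}2\Big)^{1/2}
\le\frac{|\Pi X|}{\sqrt l}.
$$
So the numbers $a_i=\ee|\<T,e_i\>|$ satisfy
$\sum a_i\le\sqrt{\mu_0/l}+l\sqrt v$. If $f_i$ is the density of $\<T,e_i\>$,
Markov's inequality gives
$$
\frac12\le4a_i\sup f_i\le2a_i\int|f_i'|\le2a_i\,\ee|\<e_i,\nabla\log p(T)\>| .
$$
It follows that
$$
I_0\ge\sum_{i=1}^l\frac1{16a_i^2}\ge\frac{l^3}{16(\sum a_i)^2}
\ge\frac{l^4}{32(\mu_0+vl^3)} .
$$
Considering the cases $\mu_0\ge vl^3$ and $\mu_0<vl^3$, we get
$$
\mu_0+\lambda^2I_0\ge\min\Big\{\frac{\lambda l^2}4,\ \frac{\lambda^2l}{64v}\Big\}.
$$
When $m_0$ and $\tau$ are large enough, the right side is at least
$4\lambda m$. Then (\ref{proj}) yields
$Q_\lambda(p)\ge c\min\{m^2\tau,m\tau^2\}$. Adding $\lambda^2\ge\tau^2/4$
completes the proof of (\ref{goal}).
\end{proof}

Finally we consider designs with $S_n=O(n)$, for which the consistency
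condition of Liu and Chen fails. There the effective dispersion has a simple
meaning. Let
$$
\EE_v(K)=1+\inf\{\KL(p|\gamma_\lambda):\ p\in\MM_v(K),\ \lambda>0\}.
$$
This measures how far the observed regressor must stay from white noise.

\begin{thm}\label{ent}
Under model (G), let $0<\alpha<v$, and let $K\subset H$ be a nonempty Borel set
on which $|x|^2\le\Gamma n$. Then
$$
\frac c{\EE_{v-\alpha}(K)}\le R_v(K)\le\frac C{\EE_{v+\alpha}(K)},
$$
where $c$ and $C$ depend only on $v,B,\alpha,\Gamma$.
\end{thm}

\begin{remarks}{\rm
This is a quantitative form of Reiers\o l's theorem for fixed designs.
Non-normality of an i.i.d. regressor is replaced by relative entropy from white
noise, and this entropy also gives the rate.}
\end{remarks}

\begin{proof}
Let $w,t>0$ and $p\in\MM_w(K)$, and write $p_r=p*\gamma_r$. Note that
$Q_\lambda(p)/\lambda^2$ is the Fisher information of $p$ relative to
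$\gamma_\lambda$. The logarithmic Sobolev inequality of Gross (1975) thus reads
$Q_\lambda(p)\ge2\lambda\,\KL(p|\gamma_\lambda)$. With (\ref{mono}), it gives
$$
Q_\lambda(p)\ge Q_{\lambda+t}(p_t)\ge2t\,\KL(p_t|\gamma_{\lambda+t}).
$$
Hence $J_w(K)\ge\min(1,2t)\,\EE_{w+t}(K)$.

Conversely, $\KL(p|\gamma_\lambda)$ is smallest at
$\lambda=\ee|T|^2/N\le2\Gamma+w$. For this $\lambda$, de Bruijn's identity
(Stam (1959)) takes the form
$$
-\frac d{dr}\KL(p_r|\gamma_{\lambda+r})=\frac{Q_{\lambda+r}(p_r)}{2(\lambda+r)^2}.
$$
By (\ref{mono}), the right side is nonincreasing in $r$. Integrating over
$[0,t]$, we get
$Q_{\lambda+t}(p_t)\le2t^{-1}(\lambda+t)^2\,\KL(p|\gamma_\lambda)$. Hence
$J_{w+t}(K)\le C(w,t,\Gamma)\,\EE_w(K)$.

Apply Theorem \ref{main} with $\alpha/2$ in place of $\alpha$, and use these two
comparisons with $t=\alpha/2$.
\end{proof}

\vskip 3mm
\noindent BIBLIOGRAPHY

\vskip 3mm\noindent Bickel, P.J. and Ritov, Y. (1987). Efficient estimation in
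the errors in variables model. {\it Ann. Statist.}, {\bf 15}, 513-540.

\vskip 3mm\noindent Buser, P. (1982). A note on the isoperimetric constant.
{\it Ann. Sci. \'Ecole Norm. Sup.}, {\bf 15}, 213-230.

\vskip 3mm\noindent Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of
convergence, II. {\it Ann. Statist.}, {\bf 19}, 633-667.

\vskip 3mm\noindent Durbin, J. (1954). Errors in variables. {\it Rev. Int.
Statist. Inst.}, {\bf 22}, 23-32.

\vskip 3mm\noindent Fan, K. (1953). Minimax theorems. {\it Proc. Nat. Acad.
Sci. U.S.A.}, {\bf 39}, 42-47.

\vskip 3mm\noindent Gleser, L.J. (1981). Estimation in a multivariate ``errors
in variables'' regression model: Large sample results. {\it Ann. Statist.},
{\bf 9}, 24-44.

\vskip 3mm\noindent Gross, L. (1975). Logarithmic Sobolev inequalities.
{\it Amer. J. Math.}, {\bf 97}, 1061-1083.

\vskip 3mm\noindent Huber, P.J. (1964). Robust estimation of a location
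parameter. {\it Ann. Math. Statist.}, {\bf 35}, 73-101.

\vskip 3mm\noindent Kukush, A.G. and Polekha, M.Ya. (2007). Consistent
estimator in multivariate errors-in-variables model in the case of unknown
error covariance structure. {\it Ukra\"\i n. Mat. Zh.}, {\bf 59(8)}, 1026-1033.

\vskip 3mm\noindent Liu, J.X. and Chen, X.R. (2005). Consistency of LS
estimator in simple linear EV regression models. {\it Acta Math. Sci.},
{\bf 25B}, 50-58.

\vskip 3mm\noindent Martsynyuk, Yu.V. (2007). New multivariate central limit
theorems in linear structural and functional error-in-variables models.
{\it Electron. J. Stat.}, {\bf 1}, 347-380.

\vskip 3mm\noindent Miao, Y., Yang, G. and Shen, L. (2007). The central limit
theorem for LS estimator in simple linear EV regression models. {\it Comm.
Statist. Theory Methods}, {\bf 36}, 2263-2272.

\vskip 3mm\noindent Nussbaum, M. (1984). An asymptotic minimax risk bound for
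estimation of a linear functional relationship. {\it J. Multivariate Anal.},
{\bf 14}, 300-314.

\vskip 3mm\noindent Reiers\o l, O. (1950). Identifiability of a linear relation
between variables which are subject to error. {\it Econometrica}, {\bf 18},
375-389.

\vskip 3mm\noindent Stam, A.J. (1959). Some inequalities satisfied by the
quantities of information of Fisher and Shannon. {\it Inform. Control},
{\bf 2}, 101-112.

\vskip 3mm\noindent Stein, C.M. (1981). Estimation of the mean of a
multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135-1151.

\vskip 3mm\noindent Talagrand, M. (1996). Transportation cost for Gaussian and
other product measures. {\it Geom. Funct. Anal.}, {\bf 6}, 587-600.

\vskip 3mm\noindent Villani, C. (2009). {\it Optimal Transport: Old and New.}
Springer, Berlin.

\vskip 3mm\noindent Wald, A. (1940). The fitting of straight lines if both
variables are subject to error. {\it Ann. Math. Statist.}, {\bf 11}, 284-300.

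\vskip 3mm\noindent Zhang, Y., Liu, X., Yu, Y. and Hu, H. (2020). Asymptotic
normality and mean consistency of LS estimators in the errors-in-variables
model with dependent errors. {\it Open Math.}, {\bf 18},
doi:10.1515/math-2020-0052.

\end{document}
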